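# Solving Nonconvex Single-Unit Commitment Problems with Ramping Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Frangioni and Gentile for Single-Unit Commitment (1UC) with ramping constraints rests on the fact that, for convex costs, the value function of an $n$-period dispatch problem has at most $2n-1$ pieces. We study what becomes of this bound without convexity. Suppose that the operating ranges of the periods are divided into $n+B-1$ zones in all, and that on each zone the cost has a convex second derivative. This covers quadratics of either sign, cubics and valve-point costs, with prohibited zones and time-varying ramp limits. We show that the value function has $O(Bn^3)$ pieces, and that piecewise quadratic costs attain this order. Hence (1UC) can be solved in $O(Bn^5)$ operations, counting the solution of a univariate equation as one operation. For rational piecewise quadratic data it can be solved exactly in polynomial time on a Turing machine. For arbitrary piecewise polynomial costs of degree $d$, we bound the numbers of pieces and operations by $B(dn)^{O(\log n)}$.

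**Keywords:** *Dynamic Programming, Unit Commitment problem, Ramping Constraints, Nonconvex Costs*

## 1 Introduction

The Single-Unit Commitment problem (1UC) asks when one thermal unit should run during a horizon of $n$ periods, and how much it should produce. It is the subproblem left for each unit when the constraints linking a fleet are relaxed in a Lagrangian fashion. A local optimum is not enough there, since it need not give a valid Lagrangian bound.

Ramping constraints tie together the outputs of consecutive periods, so pricing an interval of operation requires solving an Economic Dispatch problem (ED). Frangioni and Gentile [6] do this by tracing the optimal cost as a function of the last output. With convex costs, each period cuts this function at its minimum, moves the two sides apart, and inserts one piece between them. There are thus at most $2n-1$ pieces, and (1UC) with convex quadratic costs is solved in $O(n^3)$. The commitment phase was accelerated in [9], algorithms that are faster in practice were given in [17], and a convex hull formulation was derived in [1]. All these works assume convex costs.

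Several standard models of a thermal unit are not convex, notably those with multiple fuels [13], prohibited operating zones [12] or valve-point effects [16]. The value function can then be cut at every local minimum, and each new piece may acquire a local minimum of its own in the next period. The obvious bound on the number of pieces is exponential.

The same obstacle appears in related problems. It is noted for storage recursions in [7]. For total variation on a tree, [11] gives an $O(n^2)$ algorithm for nonconvex piecewise linear costs, but for piecewise quadratic ones observes only that the growth could be exponential. Nonconvex isotonic regression is treated by discretization in [2]. Box-constrained quadratic programs on trees are solved in strongly polynomial time in [4], where quartic objectives on a path are shown to be strongly NP-hard; there the variables are coupled through the objective only. We know of no earlier polynomial bound for (ED) with general ramp limits, even when every cost is a single quadratic of arbitrary sign.

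We show that the exponential growth does not occur for these cost models. Convexity of the cost can be replaced with convexity of its *second derivative* on each zone. The resulting inequality between secants and curvatures survives the ramping step, and it limits the number of smooth local maxima of the value function. With one zone per period, the linear bound of [6] becomes $\Theta(n^3)$, and two concave periods suffice to reach this order. A different argument gives a quasi-polynomial bound for all piecewise polynomial costs.

Section 2 states the problem and the assumptions. Section 3 describes the procedure, and Section 4 bounds its complexity. Section 5 constructs instances attaining the cubic bound, and Section 6 discusses extensions.

## 2 Formulation

Call a list of compact intervals *ordered* if the right end of each is at most the left end of the next. Single points are allowed.

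For each period $t\in\{1,\dots,n\}$ we are given an ordered list of *zones* $J^t_1,\dots,J^t_{b_t}$, and a twice continuously differentiable function $f^t_j$ on each $J^t_j$. Producing $p$ in period $t$ costs
$$f^t(p)=\min\{f^t_j(p): p\in J^t_j\},$$
which is $+\infty$ outside the zones. Thus $f^t$ may have kinks, jumps and gaps, and it includes the output bounds. We set
$$B=1+\sum_{t=1}^n(b_t-1).$$

If the unit is started in period $h$ and last runs in period $k$, its dispatch solves the problem $(ED_{hk})$:
$$\min\ \sum_{t=h}^k f^t(p_t)\tag{1}$$
$$-\Delta^t_-\le p_{t+1}-p_t\le\Delta^t_+\qquad h\le t<k\tag{2}$$
$$p_h\le\bar l^h,\qquad p_k\le\bar u^k.\tag{3}$$
Here $\Delta^t_\pm>0$ are the ramp limits, and $\bar l^h,\bar u^k$ are the start-up and shut-down limits. For a unit already running at time 0, the bound on $p_1$ is replaced by the ramping window around the initial output. For $k=n$ the bound on $p_k$ is omitted.

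Problem (1UC) selects intervals $[h,k]$ that respect minimum up- and down-times. It minimizes the sum of their dispatch costs and of start-up costs, which may depend on the preceding down-time. Given all the optimal values of the $(ED_{hk})$, this is a shortest path problem solvable in $O(n^3)$ [6, Section 3]. That reduction does not use convexity.

Our main assumption is the following *secant condition*. There is one $\theta\in[0,1]$ such that every $g=f^t_j$ satisfies
$$\frac{g'(y)-g'(x)}{y-x}\le\theta g''(x)+(1-\theta)g''(y)\qquad\text{for all }x<y\text{ in }J^t_j.\tag{4}$$
The left side is the mean of $g''$ over $[x,y]$. So (4) holds with $\theta=1/2$ whenever $g''$ is convex, by the Hermite–Hadamard inequality.

This includes all polynomials of degree at most three. It also includes the valve-point cost
$$ap^2+bp+c+|e\sin(\omega(p-l))|,$$
because its second derivative $2a-\omega^2|e\sin(\omega(p-l))|$ is convex between consecutive zeros of the sine. Condition (4) also holds if all the $g''$ are nondecreasing ($\theta=0$), or if all are nonincreasing ($\theta=1$). Linear Lagrangian terms do not affect it.

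## 3 The dynamic programming procedure

Fix $h$. Let $z_k(p)$ be the optimal value of $(ED_{hk})$ with $p_k=p$ and without the shut-down limit. Then
$$z_{k+1}(p)=f^{k+1}(p)+\min\{z_k(q): p-\Delta^k_+\le q\le p+\Delta^k_-\}.\tag{5}$$

A *block function* at stage $k$ has the form
$$c+\sum_{t=s}^k f^t_{j_t}(p-o_t),\tag{6}$$
with $h\le s\le k$ and constants $c,o_s,\dots,o_k$. Its *label* is $(s;j_s,\dots,j_k)$.

A *branch* is a continuous function on a compact interval, divided into finitely many *pieces* of the form (6), such that the left derivative is at most the right derivative at every junction. Pieces have positive length unless the whole branch is one point. We represent $z_k$ as the pointwise minimum of a list of branches with ordered domains, each being $+\infty$ outside its domain.

A point is *regular* if it is interior to a piece. Near such a point, $z_k$ coincides with that piece. A *crest* is an interior point $x$ of a branch such that the left derivative is zero at $x$ and the derivative is positive on some interval $(x-\eta,x)$. Section 4 shows that, under our assumptions, there are finitely many crests.

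The list for $z_{k+1}$ is obtained in four steps. We write $\Delta_\pm=\Delta^k_\pm$.

**1) Cut.** Split every branch at its crests.

Each resulting branch $g$, with domain $[\alpha,\beta]$, has a point $\mu$ such that $g$ is nonincreasing on $[\alpha,\mu]$ and has positive one-sided derivatives on $(\mu,\beta)$. To see this, suppose that $g'>0$ at a regular point, and move to the right. The derivative can only jump upwards. The first interior point at which a one-sided derivative failed to be positive would therefore be a crest, and none is left. So we can take for $\mu$ the infimum of the regular points with $g'>0$, or $\beta$ if there are none.

**2) Stretch.** Replace each branch $g$ by its minimum over the window in (5). As in [6], the minimizer is the projection of $\mu$ onto the window, which gives
$$w(p)=\begin{cases}g(p+\Delta_-)&\alpha-\Delta_-\le p\le\mu-\Delta_-,\\ g(\mu)&\mu-\Delta_-\le p\le\mu+\Delta_+,\\ g(p-\Delta_+)&\mu+\Delta_+\le p\le\beta+\Delta_+.\end{cases}\tag{7}$$
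The condition at the junctions is preserved, and at most two pieces are added. The middle piece gets a new label, with $s=k+1$ and an empty sum in (6). The other pieces keep their labels.

**3) Trim.** Let $g_1,g_2,\dots$ be the branches after step 1, with domains $[\alpha_j,\beta_j]$, and let $w_1,w_2,\dots$ be their stretched versions. Put $W_j=\min\{w_1,\dots,w_j\}$. The domains of $W_{j-1}$ and $w_j$ meet in the possibly empty interval
$$O_j=[\alpha_j-\Delta_-,\ \beta_{j-1}+\Delta_+].$$
For $p\in O_j$, the window contains $[\beta_{j-1},\alpha_j]$. Hence only its left end constrains $g_1,\dots,g_{j-1}$, and only its right end constrains $g_j$. It follows that $W_{j-1}-w_j$ *is nondecreasing on* $O_j$.

We insert the $w_j$ in order. If $O_j$ is empty, we append $w_j$. Otherwise, we find $\sigma\in O_j$ such that, within $O_j$, the difference $W_{j-1}-w_j$ is nonpositive to the left of $\sigma$ and nonnegative to its right. We restrict the current list to $p\le\sigma$ and append the restriction of $w_j$ to $p\ge\sigma$. The new list is ordered and represents $W_j$. This step does not increase the number of branches or pieces.

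The point $\sigma$ is found by scanning the pieces of positive length from the right. The old pieces passed over are deleted, so the total work is linear in the number of pieces. This is the stack technique used for distance transforms in [5]; the underlying monotonicity is of the kind studied in [14].

**4) Add.** Intersect each branch with each zone $J^{k+1}_j$, add $f^{k+1}_j$, and append $j$ to the labels. Among one-point branches at the same point, keep only the cheapest.

The list remains ordered. Each zone endpoint causes at most one cut and one new one-point branch. So the numbers of branches and of pieces each grow by at most $4b_{k+1}$.

The procedure starts by applying step 4 to the zero function on the interval allowed for $p_h$. After step 1 at stage $k$, the optimal value of $(ED_{hk})$ is found by minimizing each branch over $p\le\bar u^k$. An optimal dispatch is recovered backwards, by projecting the point $\mu$ of each parent branch onto the relevant window.

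We count each of the following as one *elementary operation*:

- an arithmetic operation or a comparison;
- evaluating or translating a block function, or adding a term to it;
- finding the next point where the derivative of a block function becomes positive, or ceases to be;
- finding the sign change of a monotone difference of two block functions.

As in [6], univariate problems thus have unit cost. For quadratic and cubic costs they have closed-form solutions. For valve-point costs with a common $\omega$, a block function is a quadratic plus a combination of $\sin\omega p$ and $\cos\omega p$, so it is described by five coefficients.

## 4 Solving the economic dispatch problem

Throughout this section $m=k-h+1$.

**Theorem 1.** *Under the secant condition (4), the procedure represents $z_k$ with $O(Bm^2)$ branches and $O(Bm^3)$ pieces. All the problems $(ED_{hk})$ with a given $h$ are solved in $O(Bn^4)$ elementary operations, and (1UC) is solved in $O(Bn^5)$.*

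We first reduce the theorem to a statement about points with the same label. This part does not use (4).

Let $x$ be a regular point at stage $k$ with label $(s;j_s,\dots,j_k)$. Undoing the translations in (7) gives its *trajectory* $x_s,\dots,x_k=x$. Each $x_r$ is regular at stage $r$. For small $\xi$,
$$z_r(x_r+\xi)=\text{const}+\sum_{t=s}^r f^t_{j_t}(x_t+\xi),\tag{8}$$
and for $s\le r<k$,
$$x_{r+1}-x_r=\begin{cases}\Delta^r_+&\text{if }z_r'(x_r)>0,\\-\Delta^r_-&\text{if }z_r'(x_r)\le0.\end{cases}\tag{9}$$

**Lemma 2.** *If $x<y$ are regular at stage $k$ and their labels have the same $s$, then $x_r<y_r$ for $s\le r\le k$. At most $Bm$ labels occur at the regular points of stage $k$.*

*Proof.* Within a branch, (7) moves points by a strictly increasing map. Different branches keep their order, and after trimming their interiors are disjoint. This proves the first claim.

Consequently, for fixed $s$, every zone index $j_r$ is nondecreasing from left to right. Distinct labels with this $s$ therefore have distinct values of $\sum_r j_r$. This sum takes at most $B$ values, and there are $m$ choices of $s$. ∎

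Call a set of regular points of stage $k$ a *concave family* if they have the same label, the same value of $z_k'$, and negative values of $z_k''$.

**Lemma 3.** *Suppose that every concave family up to stage $k$ has at most $C$ points, where $C\ge1$. Then stage $k$ has at most $CBm$ crests, $O(CBm^2)$ branches and $O(CBm^3)$ pieces. The next stage is computed in $O(CBm^3)$ elementary operations.*

*Proof.* By induction the list at stage $k$ is finite. Take any finite set of crests. To each crest $x$ attach an interval $[x-\eta,x]$ contained in one piece, such that the points of $[x-\eta,x)$ are regular and have positive derivative. Choose these intervals disjoint.

The critical values of a $C^1$ function of one variable have measure zero, by Sard's theorem. We can therefore pick $\gamma>0$ that is smaller than every $z_k'(x-\eta)$ and is not a critical value of the derivative on any of the intervals. At the last point of each interval where $z_k'=\gamma$, we have $z_k''\le0$, and hence $z_k''<0$.

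Those of these points that share a label form a concave family. By Lemma 2 there are at most $CBm$ crests.

Branches are created only at crests and in step 4. Since $\sum_{t=h}^k b_t\le B+m-1\le Bm$, there are $O(CBm^2)$ branches. Each stage adds at most one piece per crest, two per stretched branch and four per zone. Summing over the stages gives $O(CBm^3)$ pieces. The work in a stage is linear in the numbers of pieces, crests and zones. ∎

The central fact is that the value function inherits the secant condition between any two points with the same label, whatever lies between them.

**Lemma 4.** *Assume (4). If $x<y$ are regular at stage $k$ and have the same label, then*
$$\frac{z_k'(y)-z_k'(x)}{y-x}\le\theta z_k''(x)+(1-\theta)z_k''(y).\tag{10}$$

*Proof.* Write $F_r=f^r_{j_r}$, and put
$$\delta_r=y_r-x_r,\qquad \lambda_r=z_r'(y_r)-z_r'(x_r).$$
By Lemma 2, $\delta_r>0$. The step (9) is a nondecreasing function of the derivative, so $\lambda_r(\delta_{r+1}-\delta_r)\ge0$. Equivalently, $\lambda_r/\delta_{r+1}\le\lambda_r/\delta_r$. Using (8),
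$$\frac{\lambda_{r+1}}{\delta_{r+1}}\le\frac{\lambda_r}{\delta_r}+\frac{F_{r+1}'(y_{r+1})-F_{r+1}'(x_{r+1})}{\delta_{r+1}}.$$
Also $\lambda_s=F_s'(y_s)-F_s'(x_s)$. Summing and applying (4) gives
$$\frac{\lambda_k}{\delta_k}\le\sum_{r=s}^k\frac{F_r'(y_r)-F_r'(x_r)}{\delta_r}\le\sum_{r=s}^k\bigl(\theta F_r''(x_r)+(1-\theta)F_r''(y_r)\bigr).$$
By (8), the last sum is the right side of (10). ∎

For two points of a concave family, the left side of (10) would be zero and the right side negative. So Lemma 3 applies with $C=1$. Summing the work over $k$ and then over $h$, and adding the shortest path computation, completes the proof of Theorem 1.

For polynomial costs, (4) can be dropped at a quasi-polynomial price.

**Theorem 5.** *Let every $f^t_j$ be an arbitrary polynomial of degree at most $d$, where $d\ge2$. Then the procedure represents $z_k$ with $O\bigl(Bm^3(dm)^{1+\log_2m}\bigr)$ pieces, and it solves (1UC) in $O\bigl(Bn^5(dn)^{1+\log_2n}\bigr)$ elementary operations.*

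The proof halves the horizon, as in Gusfield's bound for parametric shortest paths [10]. Here there is no finite set of middle states to enumerate. Instead, we charge each change in the pattern of ramps to a shorter stationary trajectory.

Fix polynomials $G_t$ of degree less than $d$. Call a vector $(p_a,\dots,p_b)$ *balanced* if the following two conditions hold.

- The polynomial $\xi\mapsto\sum_{t=a}^bG_t(p_t+\xi)$ vanishes at $0$, but not identically.
- For $a\le r<b$, the partial sum $\sum_{t=a}^rG_t(p_t)$ is nonzero. The step $p_{r+1}-p_r$ equals $\Delta^r_+$ if this sum is positive and $-\Delta^r_-$ if it is negative.

**Lemma 6.** *A sequence of balanced vectors on a common interval of at most $m$ periods, strictly increasing in every coordinate, has at most $M(m)=(dm)^{1+\log_2m}$ terms.*

*Proof.* For $m=1$, the terms are distinct roots of a nonzero polynomial of degree less than $d$. Let $m\ge2$, let the interval be $[a,b]$, and argue by induction.

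Call the step from $r$ to $r+1$ *early* if $r-a+1\le m/2$, and *late* otherwise. A late step has $b-r<m/2$. Consider consecutive vectors $p<q$ of the sequence whose steps are not all equal.

Suppose first that they differ at an early step, and let $r$ be the first one. Then $q_t=p_t+\delta$ for $a\le t\le r$, with $\delta>0$. The polynomials
$$S_t(\xi)=\sum_{i=a}^tG_i(p_i+\xi),\qquad a\le t\le r,$$
are nonzero at $0$, and $S_r(0)$ and $S_r(\delta)$ have opposite signs. Let $\xi^*\in(0,\delta)$ be the smallest positive zero of any of them. Let $t$ be the smallest index with $S_t(\xi^*)=0$.

The earlier partial sums have kept their signs, so $(p_a+\xi^*,\dots,p_t+\xi^*)$ is balanced. It lies strictly between the restrictions of $p$ and $q$ to $[a,t]$. We charge the pair to the early step $t$.

Otherwise, let $r$ be the last step at which $p$ and $q$ differ, which is late. Now $q_t=p_t+\delta$ for $t>r$, with $\delta>0$. Use the polynomials
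$$R_t(\xi)=\sum_{i=t+1}^bG_i(p_i+\xi),\qquad r\le t<b.$$
Their values at $0$ and at $\delta$ are the negatives of the partial sums of $p$ and of $q$. Thus they are nonzero at $0$, and $R_r$ changes sign on $(0,\delta)$. Let $\xi^*$ be their smallest positive zero, and $t$ the largest index with $R_t(\xi^*)=0$.

The vector $(p_{t+1}+\xi^*,\dots,p_b+\xi^*)$ has partial sums $-R_{t'}(\xi^*)$ for $t<t'<b$, and these have the required signs. So it is balanced, and it lies strictly between the restrictions of $p$ and $q$. We charge the pair to the late step $t$.

The vectors produced by the pairs charged to one step form a strictly increasing sequence on a common interval of at most $\lfloor m/2\rfloor$ periods. Hence the pattern of steps changes at most $(m-1)M(\lfloor m/2\rfloor)$ times. Between changes the vectors are translates of one another, and correspond to distinct roots of one nonzero polynomial. The number of terms is therefore at most
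$$d\bigl(1+(m-1)M(\lfloor m/2\rfloor)\bigr)\le dm\,M(\lfloor m/2\rfloor)\le M(m).\qquad∎$$

To prove Theorem 5, take a finite concave family with label $(s;j_s,\dots,j_k)$ and common derivative $\gamma$. Set $G_t=(f^t_{j_t})'$, and subtract $\gamma$ from $G_k$. If $s<k$, also subtract a small $\eta>0$ from $G_s$ and add it to $G_k$.

Along each trajectory, the total sum is zero. For $\eta$ small enough, the positive partial sums stay positive and the other proper partial sums become negative. The polynomial in the first condition is not identically zero, since its derivative at $0$ is $z_k''<0$. By (8) and (9) the trajectories are balanced, and by Lemma 2 they are strictly increasing. Lemma 3 thus applies with $C=M(m)$, which proves Theorem 5.

We now turn to bit complexity. Polynomials are given by their full lists of coefficients.

**Theorem 7.** *Suppose that the data are rational and all the $f^t_j$ are polynomials. Let $N$ be the bound on the number of pieces for $m=n$ given by Theorem 5, or by Theorem 1 if (4) holds. For a feasible instance and $0<\varepsilon<1$, a feasible solution of (1UC) with algebraic entries and cost within $\varepsilon$ of the optimum can be computed in time polynomial in $N$, the input length and $\log(1/\varepsilon)$. If all the $f^t_j$ have degree at most two, a rational optimal solution can be computed in polynomial time.*

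*Proof.* It suffices to treat each $(ED_{hk})$, with accuracy of order $\varepsilon/n$.

The counting arguments used only that step 3 restricts branches to ordered subintervals. They remain valid for *any* choice of $\sigma\in O_j$. Any such choice also preserves the domain of the represented function, and each represented value remains the cost of a feasible dispatch. We may therefore choose $\sigma$ approximately.

Let $\Lambda$ bound the absolute derivatives of all pieces; it can be chosen with polynomial bit length. Fix a dyadic $\eta>0$. Let $\Gamma$ consist of the multiples of $\eta$ in $O_j$ and of the endpoints of the domains of $w_1,\dots,w_j$ that lie in $O_j$. The nondecreasing function $H=W_{j-1}-w_j$ is $2\Lambda$-Lipschitz on $(\gamma,\gamma']$ for consecutive $\gamma,\gamma'\in\Gamma$.

Evaluate $H$ to accuracy $\eta$ from the untrimmed $w_i$. Binary search finds $\sigma\in\Gamma$ such that

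- $H(\sigma)\le\eta$, unless $\sigma$ is the first point of $\Gamma$;
- $H\ge-\eta$ at the next point of $\Gamma$, unless $\sigma$ is the last.

Then $H\le\eta$ to the left of $\sigma$, and $H\ge-(1+2\Lambda)\eta$ to its right. Each insertion thus adds an error of at most $(1+2\Lambda)\eta$. Choosing among one-point branches in step 4 by approximate values adds $O(\eta)$ per stage, as does the final minimization. Recursion (5) does not amplify uniform errors. The total error is $O(nN(1+\Lambda)\eta)$, so an $\eta$ of polynomial bit length suffices.

The offsets in (6) are signed sums of ramp limits. Hence the derivatives of the pieces have rational coefficients of polynomial length. Up to adding a signed sum of at most $n$ ramp limits, every endpoint and every $\mu$ is an input number, a multiple of $\eta$, or a root of one of these derivatives that is not identically zero. Such numbers can be isolated, compared and used in sign tests in polynomial time [3]. The constant $c$ in (6) is a sum of at most $n$ values of rational polynomials at such numbers, and it is only ever needed approximately. This proves the first assertion.

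For degree two, (4) holds with equality. We use the usual argument on the size of solutions of quadratic programs (cf. [15]). Take the lexicographically smallest optimal dispatch, and fix zones attaining its cost. It lies in the relative interior of a face of the resulting polytope, and it is stationary on the affine hull of that face. It is the only such stationary point. Otherwise the objective would be constant on a line through it, which would contain a lexicographically smaller optimum.

This dispatch therefore solves a nonsingular rational linear system. So it and the optimal value have polynomial length, and the value is recovered from a sufficiently accurate approximation by continued fractions [8].

Bisection now approximates the smallest upper bound on $p_h$ that preserves the optimal value, and continued fractions give it exactly. We fix $p_h$ at that value and repeat with $p_{h+1},\dots,p_k$. These restrictions only shrink zones, so the same algorithm applies throughout. ∎

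## 5 Worst-case instances

The bound of Theorem 1 on the number of pieces is tight in both $B$ and $n$.

**Theorem 8.** *For all integers $K,R\ge1$ there is an instance with piecewise quadratic costs, $n=8K+2$ and $B=4R-3$, whose value function $z_n$ (for $h=1$) cannot be described with fewer than $3RK^3$ quadratic pieces. For $R=1$, two of the costs are concave quadratics, one is a convex quadratic, and all the others are linear.*

*Proof.* Ramps and linear costs can simulate a convex piecewise linear cost $\varphi$ on a change of output. Let its domain be $[-\Delta_-,\Delta_+]$, and let its $i$-th segment have slope $c_i$ and occupy a fraction $\rho_i$ of the domain. Filling the segments in order of slope shows that
$$\varphi(u)=\text{const}+\min\Bigl\{\sum_ic_iy_i:\ \sum_iy_i=u,\ \ -\rho_i\Delta_-\le y_i\le\rho_i\Delta_+\Bigr\}.\tag{11}$$
Taking the $y_i$ to be consecutive increments of output, we need one ramping step per segment. We ignore additive constants from now on. We also allow negative outputs, which a translation removes.

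Let $\|x\|$ be the distance from $x$ to the nearest integer. Let $\varphi_D$ be the piecewise linear interpolant of $u^2$ at the multiples of $D$. The function
$$\psi(x)=x^2-\|x\|^2=\max_{i\in\mathbb Z}\,(2ix-i^2)$$
is also convex and piecewise linear. Put $D=1/(4K)$ and $E=D/(6K)$.

Let $R=1$. Consider five outputs $q_0=0,q_1,\dots,q_4$ with total cost
$$\psi(q_1-q_0)-q_1^2+2\varphi_D(q_2-q_1)+4q_2^2+4\varphi_1(q_3-q_2)-2q_3^2+\varphi_E(q_4-q_3),\tag{12}$$
subject to
$$|q_1-q_0|\le K+\tfrac12,\quad|q_2-q_1|\le\tfrac14,\quad|q_3-q_2|\le K,\quad|q_4-q_3|\le KE.$$
By (11), this is a dispatch problem with $(2K+1)+3\cdot2K$ steps, hence $8K+2$ periods. All output bounds after the first period are taken wide enough to be inactive.

Let $V(q_3)$ be the minimum of (12) without its last term. Take $q_3=2i+\xi$, with $i$ an integer, $|i|\le K$ and $|\xi|\le1/4$. Write $q_3-q_2=i+e$ and $q_2-q_1=u$. Since $\varphi_1(i+e)=i^2+2ie+\varphi_1(e)$, the cost becomes
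$$-\|\xi-e-u\|^2+2\varphi_D(u)+2\xi^2-8\xi e+4e^2+4\varphi_1(e).\tag{13}$$
The function $\|\cdot\|^2$ is 1-Lipschitz, $|8\xi e|\le2|e|$, and $\varphi_1(e)\ge|e|$. So setting $e=0$, which is feasible for every $|u|\le1/4$, does not increase (13).

As $|\xi-u|\le1/2$, what remains is $-(\xi-u)^2+2\varphi_D(u)+2\xi^2$. This is concave in $u$ between consecutive multiples of $D$, and it equals $(\xi+u)^2$ at those multiples. Hence
$$V(2i+\xi)=\min\{(\xi-jD)^2: j\in\mathbb Z,\ |j|\le K\}.$$
There are thus $4K^2-1$ centers $c=2i+jD$, with $|i|\le K$ and $|j|<K$, such that $V(c+\zeta)=\zeta^2$ for $|\zeta|\le D/2$.

Since $3KE=D/2$, for $|\zeta|\le2KE$ we obtain
$$z_n(c+\zeta)=\min\{(\zeta-v)^2+\varphi_E(v):|v|\le KE\}.$$
Let $\ell$ be an integer with $-K\le\ell<K$, and let $(2\ell+\frac12)E\le\zeta\le(2\ell+\frac32)E$. The point $v=\zeta-(\ell+\frac12)E$ lies in $[\ell E,(\ell+1)E]$ and is stationary for this convex problem. So $z_n$ is affine on this range of $\zeta$, with slope $(2\ell+1)E$.

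Each center therefore carries $2K$ affine stretches with distinct slopes, which require at least $2K-1$ breakpoints. In total there are at least $(4K^2-1)(2K-1)\ge3K^3$ breakpoints.

For general $R$, let $L$ exceed twice the sum of all ramp limits. Give $q_0$ the one-point zones $0,L,\dots,(R-1)L$. Replace each of the three quadratic terms $aq^2$ in (12) by $a(q-rL)^2$ on the zone $|q-rL|\le L/2$, for $0\le r<R$. A dispatch starting at $rL$ stays within distance less than $L/2$ of it, and the other costs depend only on increments. Hence $z_n$ consists of $R$ disjoint translates of the previous function, and $B=1+4(R-1)$. ∎

## 6 Conclusions

Convexity is not needed to keep the value function of the ramp-constrained dispatch problem polynomial in size. Under the secant condition, its worst-case number of pieces is $\Theta(Bn^3)$, and (1UC) is solved in $O(Bn^5)$ elementary operations. Theorem 8 concerns the size of the value function; we do not claim that the running time is optimal. For valve-point costs the bound counts univariate equations, since Theorem 7 covers only polynomials.

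Two extensions follow directly.

- **Ramping costs.** By (11), convex piecewise linear charges on $p_{t+1}-p_t$ can be included in (ED), with $n$ replaced by one plus the total number of their segments. In particular, total variation problems on a chain with bounded variables and rational nonconvex piecewise quadratic data terms are solvable in polynomial time. The exponential growth left possible in [11, Section 3.3] does not occur in this case.
- **Data depending on the start-up time.** Each $h$ is treated separately. So, as in [6], costs, zones and ramp limits may depend on $h$, with $B$ replaced by its largest value over $h$.

We leave open whether the bound of Theorem 5 can be made polynomial. The first case not covered by Theorem 1 is that of quartic costs whose leading coefficients may be negative.
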